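\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qh}{\widehat q}
\newcommand{\qt}{\widetilde q}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{Causal order from distributional consistency:\\
a de Finetti theorem for finite-valued variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The decision-theoretic foundation for causal graphs starts from variables that are already in causal order. We show that the order can be derived. Take $N$ individuals, a fixed set of finite-valued variables, and any distributions for their intention-to-treat values under the possible interventions. Suppose only that distributional consistency continues to hold when treatments run short, so that what one individual receives may depend on what is intended for others. Then a random sample of $n$ individuals, the rest being treated at random, behaves to within total variation $O(n/\sqrt N)$ like independent draws from a randomly chosen recursive causal model. We assume no time order, no exchangeability and no limit on interference. The rate $N^{-1/2}$ cannot be improved. If ignorability is added, in the form of a symmetry, the model can be taken to be a causal Bayesian network.

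For an infinite exchangeable population with stable unit-treatment distributions, these representations are exact and unique, and our conditions are necessary as well as sufficient. In that setting we also use invariant theory to characterise the weaker kind of time that results when treatments can only be fixed or passed between individuals.
\end{abstract}

\section{Introduction}

The decision-theoretic (DT) approach describes a causal problem by a family of distributions, one for each regime that might operate. Dawid \cite{dawid} asked which basic judgments would justify such a model. His answer rests on exchangeability, on the distinction between an intended and an applied treatment, and on distributional consistency and ignorability. With several treatments, however, it needs a further ingredient. The variables are listed in an order, and an intervention is assumed not to affect anything earlier in the list \cite[\S10]{dawid}. The reformulation of Richardson and Robins \cite{rr23} also starts from an order. For a theory that explains causation by agency this is a serious gap, since the asymmetry of cause and effect is among the things to be explained.

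The gap cannot be closed one individual at a time. An example of Witsenhausen \cite{wits} responds consistently to every way of choosing each treatment from its own intended value, although each of its three variables affects both of the others. We show that the gap can be closed in a population. It is enough that distributional consistency should survive a shortage, as when two patients are prescribed a drug and there is only one dose.

Our results concern a fixed set of variables with finite ranges.
\begin{itemize}
\item Consistency under shortages alone makes a random sample of $n$ out of $N$ individuals, against a randomised background, look like independent draws from a recursive model with unknown order and unknown parameters (Theorem~\ref{thm:main}). The error is $O(n/\sqrt N)$, and the exponent of $N$ is optimal (Proposition~\ref{prop:sharp}).
\item One further symmetry, which expresses ignorability without mentioning an order or a graph, turns the recursive model into a Pearlian directed acyclic graph (DAG) model (Theorem~\ref{thm:dag}).
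\item For an infinite exchangeable population with stable unit-treatment distributions, both statements become exact equivalences (Theorem~\ref{thm:inf}). Causal DAG models then arise from judgments about observables, as independent trials do in de Finetti's theorem \cite{definetti}.
\item In the same infinite setting, consistency under regimes that only fix treatments, or pass them from one individual to another, is equivalent to the existence of a ``clock'' that assigns times to functions of the variables (Theorem~\ref{thm:clock}).
\end{itemize}
The closest earlier work is in the foundations of physics, where it is known that two processes without a definite order may become inconsistent when operated jointly \cite{jia,guerin}. We describe our debts to that literature in \S\ref{sec:comp}.

\subsection*{Plan of paper}
Section~\ref{sec:dt} sets out the DT framework without an order, and \S\ref{sec:ex} gives a simple example. The algebra that links consistency to order is in \S\ref{sec:loops}. We prove the main theorem in \S\ref{sec:sample}, add ignorability in \S\ref{sec:ign}, and pass to infinite populations in \S\ref{sec:inf}. Section~\ref{sec:clock} treats exchanges of treatment. Other approaches are compared in \S\ref{sec:comp}, and \S\ref{sec:disc} discusses the scope of the results. The argument from invariant theory is in Appendix~\ref{sec:app}.

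\section{The DT approach without an order}
\label{sec:dt}

\subsection{Static regimes}
Let $V$ be a set of $d$ variables. Variable $v$ has a finite range $\X_v$, and $\X=\prod_v\X_v$. For each individual, $v$ has an \emph{intention-to-treat} (ITT) value $X^*_v$, which arises naturally, and an \emph{applied} value $X_v$, which can be imposed. The values for $N$ individuals form a table in $\X^N$. We write $x$ for a table of applied values and $y$ for a table of ITT values, with rows $x_i,y_i$ and columns $x_{\cdot v},y_{\cdot v}$.

A \emph{static regime} imposes a table $x$. The decision-maker's \emph{assessment} consists of a distribution $Q(y\mid x)$ for the ITT table under each static regime. As yet these distributions are unrelated. Any applied value may affect any ITT value, including those of other individuals.

An assessment $q$ for a single individual is called a \emph{kernel}. We put $q^{N}(y\mid x)=\prod_{i=1}^Nq(y_i\mid x_i)$. We write $\tv$ for total variation distance, and $\|q-q'\|=\max_x\tv\{q(\cdot\mid x),q'(\cdot\mid x)\}$.

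\begin{defn}
A kernel \emph{respects} a total order $<$ on $V$ if, for every $v$, its margin for $y_{\le v}$ depends on $x$ only through $x_{<v}$. It is \emph{ordered} if it respects some total order.
\end{defn}

Taking ratios of successive margins, we see that $q$ respects $<$ exactly when
\begin{equation}
\label{eq:ord}
q(y\mid x)=\prod_v k_v(y_v\mid y_{<v},x_{<v})
\end{equation}
for some conditional distributions $k_v$. Equivalently, by simulating these factors in turn, $q$ is generated by recursive equations $X_v^*=f_v(x_{<v},U)$, with a common unobserved variable $U$. Ordered kernels are thus the recursive causal models with unrestricted confounding. They form a compact set, being a finite union of polytopes.

\subsection{Allocation and shortage}
An \emph{allocation rule} for $v$ is a map $g_v:\X_v^N\to\X_v^N$ from the ITT column to the applied column. A \emph{regime} $g=(g_v)$ has one rule for each variable, and $g(y)$ is the table with columns $g_v(y_{\cdot v})$. No rule consults another variable, so no order is built in. The \emph{idle} rule is the identity.

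Distributional consistency says that it makes no difference whether a table of treatments is imposed outright or selected by the regime. That is, the probability of $y$ under $g$ is $Q(y\mid g(y))$. When each entry is either idle or set to a constant, this is the condition of \cite{dawid}, in the joint form of \cite[Lemma~3]{rr23}. It can hold only if
\begin{equation}
\label{eq:Z}
Z(g):=\sum_yQ(y\mid g(y))=1 .
\end{equation}
When \eqref{eq:Z} holds we call $Q$ \emph{consistent under} $g$.

If $q$ is ordered, $q^N$ is consistent under every regime. For on inserting \eqref{eq:ord} into \eqref{eq:Z}, we can sum out the columns of $y$ from last to first.

\begin{defn}
A \emph{shortage rule} for $v$ specifies disjoint groups of individuals, possibly none. For each group $G$ it specifies values $(a_i:i\in G)$, a member $j\in G$ and a substitute $b\ne a_j$. If $y_{iv}=a_i$ for all $i\in G$, then $j$ receives $b$. In all other cases individuals receive what was intended for them. The rule is \emph{simple} if the $a_i$ are equal within each group.
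\end{defn}

A simple shortage leaves a group one dose short of a particular treatment. In a general shortage, different treatments compete for a common resource. For a binary variable, a group of size one has its value set to a constant.

\begin{cond}[Consistency under shortages]
\label{cond:short}
$Q$ is consistent under every regime made up of shortage rules. For binary variables, only simple shortage rules need be included.
\end{cond}

\section{A simple example}
\label{sec:ex}

\begin{ex}
\label{ex:wits}
The following is a recoding of the example in \cite{wits}, which was found again in physics \cite{bw}. There are three binary variables, and
\[
X_1^*=\max(x_2,1-x_3),\qquad X_2^*=\max(x_3,1-x_1),\qquad X_3^*=\max(x_1,1-x_2).
\]
Write this as $X^*=f(x)$. For one individual, $Z(g)$ counts the solutions of $y=f(g(y))$. If some rule is constant, say $g_3$, then one of $X_1^*,X_2^*$ is forced to be $1$, and the other values follow in turn. Otherwise $g(y)=y+s \pmod 2$ for some $s$, and one checks that $x\mapsto x+f(x)\pmod 2$ is a bijection. So $Z(g)=1$ for every $g$. Yet the kernel is not ordered, since no ITT value is constant. Being deterministic, it is not a mixture of ordered kernels either.

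Copies of this individual are exchangeable, do not interfere, and have no confounding. They are consistent under any regime that deals with each of them separately. But now take two copies, and set variable~3 to $1$ for the first and to $0$ for the second. Then
\[
y_{11}=x_{12},\quad y_{12}=1,\qquad y_{21}=1,\quad y_{22}=1-x_{21}.
\]
Let there be one dose of treatment~1, with priority to individual~1, and one dose of treatment~2, with priority to individual~2. This requires $x_{21}=1-y_{11}=1-x_{12}$ and $x_{12}=1-y_{22}=x_{21}$, which is impossible. So $Z(g)=0$, and Condition~\ref{cond:short} fails.
\end{ex}

In general, matters are less direct. Effects may show up only in associations between variables, individuals may interfere with each other, and excesses and deficits of probability may cancel in \eqref{eq:Z}.

\section{Contrasts and loops}
\label{sec:loops}

Represent a rule $g_v$ by the $0$--$1$ matrix with a $1$ in each position $(y_{\cdot v},g_v(y_{\cdot v}))$. Then $Z$ extends to a multilinear form in real matrices:
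\[
Z(M_v:v\in V)=\sum_{x,y}Q(y\mid x)\prod_vM_v(y_{\cdot v},x_{\cdot v}).
\]

\begin{lemma}
\label{lem:span}
Assume Condition~\ref{cond:short}. If every row of $M_v$ sums to $s_v$, then $Z(M_v:v\in V)=\prod_vs_v$. In particular, $Q$ is consistent under every regime.
\end{lemma}

\begin{proof}
It suffices to express each $M_v$ as a linear combination of the permitted shortage matrices, since the coefficients must then sum to $s_v$. The identity is a shortage matrix, so we may suppose $s_v=0$.

For one individual, let $\langle a,b\rangle$ be the matrix with a single $1$ in position $(a,b)$. Put $P_a=\langle a,a\rangle$ and $D_{ab}=\langle a,b\rangle-P_a$. The matrices with zero row sums are spanned by the differences
\[
\bigotimes_i\langle a_i,b_i\rangle-\bigotimes_i\langle a_i,a_i\rangle=\bigotimes_i(P_{a_i}+D_{a_ib_i})-\bigotimes_iP_{a_i}.
\]
They are therefore spanned by tensor products of $P$'s and $D$'s with at least one $D$. Fix a non-zero product of this kind, and an individual $j$ whose factor is $D_{ab}$. If $v$ is binary, replace each $P_{a'}$ with $a'\ne a$ by $I-P_a$ and expand. In each resulting product, all the $P$'s equal $P_a$.

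Form one group from $j$ and the individuals with a factor $P$. Make each other individual with a factor $D$ a group of size one. The matrix $M_G$ of a shortage on a group $G$, with designated member $l$, satisfies
\[
M_G-I_G=D_{a_lb}\otimes\bigotimes_{i\in G\setminus\{l\}}P_{a_i}.
\]
So our product is $\bigotimes_G(M_G-I_G)$, with the identity outside the groups. This expands into a signed sum of shortage matrices, all simple in the binary case.
\end{proof}

Choose a reference level $0$ in each range. A \emph{contrast} $e$ consists of non-empty sets $A_e,B_e\subseteq V$, a configuration $a$ of the variables in $A_e$, and levels $b_v\ne0$ for $v\in B_e$. For $x,y\in\X$ define
\[
\varphi_e(y)=1\{y_{A_e}=a\},\qquad
\psi_e(x)=\prod_{v\in B_e}\bigl(1\{x_v=b_v\}-1\{x_v=0\}\bigr)\prod_{v\notin B_e}1\{x_v=0\},
\]
and let $c_e(q)=\sum_{x,y}\psi_e(x)\varphi_e(y)q(y\mid x)$. This is a factorial effect of the treatments in $B_e$ on an event concerning the variables in $A_e$.

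Given an order, call $e$ \emph{forward} if $\max B_e<\max A_e$. Call a non-empty family of contrasts a \emph{loop} if
\[
\bigcup_eA_e\subseteq\bigcup_eB_e ,
\]
so that every variable appearing as a response also appears as a treatment.

\begin{lemma}
\label{lem:order}
\leavevmode
\begin{enumerate}
\item\label{it:o1} A kernel $q$ respects $<$ if and only if $c_e(q)=0$ for every $e$ that is not forward.
\item\label{it:o2} If $|c_e(q)|\le\varepsilon$ for every $e$ that is not forward, then $\|q-\qt\|\le C\varepsilon$ for some kernel $\qt$ respecting $<$. Here $C$ depends only on the ranges.
\item\label{it:o3} If a set of contrasts contains no loop with at most $d$ members, there is an order for which all its members are forward.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{it:o1} If $q$ respects $<$ and $\max A_e\le\max B_e$, then the margin for $y_{A_e}$ does not depend on $x_{\max B_e}$, and so $c_e(q)=0$. Conversely, take $A=\{w:w\le v\}$. By inclusion--exclusion, $q(y_A=a\mid x)-q(y_A=a\mid 0)$ is the sum of the contrasts with data $(A,a,B,x_B)$, over non-empty $B\subseteq\{w:x_w\ne0\}$. Only those with $\max B<v$ survive, and their sum depends only on $x_{<v}$.

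\ref{it:o2} Consider the affine space of real arrays that sum to $1$ over $y$ and whose non-forward contrasts vanish. By linear algebra, it contains a point whose entries are within $O(\varepsilon)$ of those of $q$. It also contains the uniform kernel, which is strictly positive. Mixing in a proportion $O(\varepsilon)$ of the latter removes any negative entries. Now apply \ref{it:o1}.

\ref{it:o3} Any loop contains one with at most $d$ members: for each $v\in\bigcup B_e$, keep one contrast with $v\in B_e$. So our set contains no loop. If it is non-empty, some $v$ lies in $\bigcup A_e$ but not in $\bigcup B_e$. Put $v$ last. Every contrast with $v\in A_e$ is then forward, and the others do not involve $v$. Continue with those, on $V\setminus\{v\}$.
\end{proof}

The next lemma is a version of the standard restriction on the terms of a process matrix \cite{ocb,og}.

\begin{lemma}
\label{lem:vanish}
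Assume Condition~\ref{cond:short}. Let $I$ be a set of individuals, and $(e_i:i\in I)$ a loop, with repetitions allowed. Then, for any fixed rows $(x_i:i\notin I)$,
\[
\sum_{(x_i:\,i\in I)}\ \sum_yQ(y\mid x)\prod_{i\in I}\psi_{e_i}(x_i)\varphi_{e_i}(y_i)=0 .
\]
\end{lemma}

\begin{proof}
The functions $\varphi_e$ and $\psi_e$ are products over variables. So the sum is $Z(M_v:v\in V)$, where $M_v(y_{\cdot v},x_{\cdot v})=\alpha_v(y_{\cdot v})\beta_v(x_{\cdot v})$. If $v\notin\bigcup B_{e_i}$, then also $v\notin\bigcup A_{e_i}$. In that case $\alpha_v=1$ and $\beta_v$ is a point mass, so all row sums are $1$. If $v\in\bigcup B_{e_i}$, then $\beta_v$ sums to $0$, so all row sums are $0$. The second case occurs at least once, and Lemma~\ref{lem:span} applies.
\end{proof}

\section{Sampling from the population}
\label{sec:sample}

Fix a strictly positive distribution $u$ on $\X$, with least value $u_*$. Draw $n$ individuals at random, without replacement, and give them the treatments $x_1,\dots,x_n\in\X$. Treat all the others independently according to $u$. Let $Q^{(n)}(\cdot\mid x_1,\dots,x_n)$ be the resulting distribution of the ITT values in the sample. Averaging over the treatments of others in this way is usual in the study of interference \cite{sah}. If those treatments do not affect the distribution for the sample, $u$ plays no part.

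From now on $C$ denotes a constant, not always the same, that depends only on $(\X_v:v\in V)$ and $u$.

\begin{theorem}
\label{thm:main}
Let $Q$ be an assessment for $N$ individuals that satisfies Condition~\ref{cond:short}. There is a probability distribution $\nu$ on the ordered kernels such that, for all $n\le N$ and all $x\in\X^n$,
\begin{equation}
\label{eq:main}
\tv\Bigl\{Q^{(n)}(\cdot\mid x),\ \int q^n(\cdot\mid x)\,\nu(dq)\Bigr\}\le\frac{Cn}{\sqrt N}.
\end{equation}
\end{theorem}

Thus, to this accuracy, the sampled individuals share one causal order, and each responds only to his or her own treatments.

\subsection{The empirical kernel}
Averaging $Q$ over all relabellings of the individuals preserves both $Q^{(n)}$ and Condition~\ref{cond:short}. We suppose this done. Consider the \emph{trial} in which the rows $X_1,\dots,X_N$ are independent with distribution $u$, and the ITT table $Y$ is drawn from $Q(\cdot\mid X)$. The pairs $(X_i,Y_i)$ are exchangeable, and $Q^{(n)}(\cdot\mid x)$ is the distribution of $Y_{1:n}$ given $X_{1:n}=x$.

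Let $K_a$ be the number of individuals with $X_i=a$. Let $\qh(\cdot\mid a)$ be the empirical distribution of their ITT values, taken to be uniform if $K_a=0$. The following lemma uses the urn argument of Diaconis and Freedman \cite{df}, and does not need Condition~\ref{cond:short}.

\begin{lemma}
\label{lem:urn}
For any assessment, $\tv\{Q^{(n)}(\cdot\mid x),\,\E\,\qh^{\,n}(\cdot\mid x)\}\le Cn/\sqrt N$.
\end{lemma}

\begin{proof}
We may assume $n\le\sqrt N$, so that $M:=N-n+1\ge N/2$. Let $H$ be the histogram of the pairs $(X_i,Y_i)$. Given $H$, the pairs are in uniformly random order.

Given $H$ and $X_{1:n}=x$, the values $Y_{1:n}$ are drawn without replacement from their treatment classes. Drawing with replacement would give $\qh^{\,n}(\cdot\mid x)$. The two differ by at most the chance of a repeat, which is bounded by $\sum_{i<j}1\{x_i=x_j\}/K_{x_i}$. Given $X_{1:n}=x$, the count $K_{x_i}$ is at least $1$ plus a binomial $(N-n,u(x_i))$ variable. Hence $1/K_{x_i}$ has mean at most $1/(Mu_*)$, and this step costs at most $n^2/(Mu_*)$.

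It remains to remove the conditioning from the distribution of $H$. Since $\pr(X_{1:n}=x\mid H)$ is a function of $K=(K_a)$, conditioning moves the distributions of $H$ and of $K$ by the same total variation. Fix the $n$ rows one at a time. At each step, the counts $K'$ from the current row and the last $N-n$ rows change from multinomial $(M,u)$ to multinomial $(M-1,u)$ plus one at some level $a$. The other rows are independent of these and unchanged. The likelihood ratio is $K'_a/\{Mu(a)\}$, whose standard deviation is at most $(Mu_*)^{-1/2}$. So the $n$ steps cost at most $n(Mu_*)^{-1/2}$.
\end{proof}

\subsection{Loops in the data}
The main step is to show that every loop has a member whose empirical value is no larger than sampling error. Lemma~\ref{lem:vanish} constrains only expectations of products, and a single such constraint would not give this. We use the constraints of all degrees together.

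\begin{lemma}
\label{lem:small}
Assume Condition~\ref{cond:short}. For any loop $e_1,\dots,e_r$ with $r\le d$,
\[
\E\min_{j\le r}|c_{e_j}(\qh)|\le C/\sqrt N .
\]
\end{lemma}

\begin{proof}
We may assume $N\ge d$. Take disjoint blocks $I_1,\dots,I_r$ of $m=\lfloor N/d\rfloor$ individuals. Put
\[
W_{ij}=u_*\,\psi_{e_j}(X_i)\,\varphi_{e_j}(Y_i)/u(X_i)\in[-1,1].
\]
Given the trial, draw independent signs $\xi_i\in\{-1,1\}$, with mean $W_{ij}$ for $i\in I_j$. Let $S_j$ be the average of the signs in block $I_j$.

We first compare $S_j$ with the contrast. Let $\overline W_j$ be the average of $W_{ij}$ over all $N$ individuals. Drawing the signs contributes variance at most $1/m$. By exchangeability, so does restricting attention to a block. Hence $\E(S_j-\overline W_j)^2\le2/m$. Also
\[
\overline W_j=u_*\sum_{a,y}\frac{K_a}{Nu(a)}\psi_{e_j}(a)\varphi_{e_j}(y)\,\qh(y\mid a),
\]
which differs from $u_*c_{e_j}(\qh)$ by at most $\sum_a|K_a/N-u(a)|$. Therefore
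\begin{equation}
\label{eq:close}
\E|S_j-u_*c_{e_j}(\qh)|\le C/\sqrt N .
\end{equation}

Next let $I\subseteq I_1\cup\dots\cup I_r$ meet every block. The contrasts attached to its members form a loop. On conditioning on the treatments outside $I$, Lemma~\ref{lem:vanish} gives
\begin{equation}
\label{eq:signs}
\E\prod_{i\in I}\xi_i=0 .
\end{equation}
Fix $t>0$ and let $J_j=1\{|S_j|>t\}$. Expand $J_j$ as a multilinear polynomial in the signs of its block. The constant term $\eta$ is the probability that an average of $m$ independent fair signs exceeds $t$ in modulus. By Hoeffding's inequality, $\eta\le2e^{-mt^2/2}$. Every monomial in $\prod_j(J_j-\eta)$ meets every block, so \eqref{eq:signs} yields
\[
\E\prod_{j=1}^r(J_j-\eta)=0 .
\]
This product equals $(1-\eta)^r$ when every $J_j=1$, and is at least $-\eta$ otherwise. Thus $(1-\eta)^r\,\pr(\min_j|S_j|>t)\le\eta$. It follows that
\[
\pr\bigl(\min_j|S_j|>t\bigr)\le2^d\eta\le2^{d+1}e^{-mt^2/2},
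\]
the first inequality being trivial if $\eta>1/2$. Integrate over $t$ and use \eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon$ be the maximum, over the finitely many loops with at most $d$ members, of the smallest $|c_e(\qh)|$ in the loop. By Lemma~\ref{lem:small}, $\E\,\varepsilon\le C/\sqrt N$. The set $\{e:|c_e(\qh)|>\varepsilon\}$ contains no such loop. By Lemma~\ref{lem:order}\ref{it:o3}, all its members are forward for some order. Lemma~\ref{lem:order}\ref{it:o2} then gives an ordered kernel $\qt$, depending on $\qh$, with
\begin{equation}
\label{eq:near}
\E\|\qh-\qt\|\le C/\sqrt N .
\end{equation}
Let $\nu$ be the distribution of $\qt$. Since $\tv\{\qh^{\,n}(\cdot\mid x),\qt^{\,n}(\cdot\mid x)\}\le n\|\qh-\qt\|$, Lemma~\ref{lem:urn} completes the proof.
\end{proof}

\begin{rem}
With unrestricted interference, the randomised background cannot be replaced by a fixed one. In Example~\ref{ex:wits}, replace each $x_v$ by the parity of the whole column $x_{\cdot v}$, and give all individuals the resulting ITT values. Every allocation rule induces a map on a single bit, so this assessment is consistent under every regime. But if all other individuals receive $0$, the remaining one has the kernel of Example~\ref{ex:wits}, however large $N$ is.
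\end{rem}

\begin{rem}
Finite-valued covariates and responses can be included. Let $y_v$ be a record containing the ITT value of $v$ and any covariates available to its allocator. A pure response is a record whose treatment has only one level. Let the $a_i$ in a shortage rule be values of the record, without the restriction to simple shortages. In Lemma~\ref{lem:span}, $P_a$ now sends the record $a$ to its intended treatment, and the idle matrix replaces the identity. The proof of Theorem~\ref{thm:main} is otherwise unchanged.
\end{rem}

\subsection{The rate}
Call $Q$ \emph{exchangeable} if it is unchanged when the rows of $x$ and $y$ are permuted together. It satisfies the \emph{stable unit-treatment distribution assumption} (SUTDA) of \cite{dawid} if its margin for any set of individuals depends only on their own treatments. Under these two assumptions a fixed number of individuals are within $O(1/N)$ of a mixture of unrestricted kernels \cite{ct}. For ordered kernels the rate is slower.

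\begin{prop}
\label{prop:sharp}
For three binary variables and any odd $N\ge3$, there is an exchangeable assessment satisfying SUTDA and Condition~\ref{cond:short} with the following property. For every $\nu$ on the ordered kernels, the left side of \eqref{eq:main}, with $n=2$, is at least $1/(9\sqrt N)$ for some $x$.
\end{prop}

\begin{proof}
Use the values $\pm1$. With independent fair signs $\sigma_i$, put
\[
X^*_{i1}=\sigma_i,\qquad X^*_{i2}=x_{i1},\qquad X^*_{i3}=\mathrm{sign}\sum_{j=1}^N\sigma_jx_{j2}.
\]
This is exchangeable. It satisfies SUTDA because the products $\sigma_jx_{j2}$ for omitted individuals are fair signs, whatever their treatments. Given the signs, any regime determines the three columns in turn, so $Z(g)=1$.

For one individual, $\E(X_1^*X_3^*\mid x)=\rho x_2$, where $\rho\ge(2N)^{-1/2}$ is the probability that $N-1$ fair signs sum to zero. Let $x^\pm=(1,\pm1,1)$ and
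\[
\Delta(q)=\E_q(X_1^*X_3^*\mid x^+)-\E_q(X_1^*X_3^*\mid x^-).
\]
Suppose that $\nu$ achieves error at most $\delta$ for $n=2$ and all $x$. Then $\int\Delta\,d\nu\ge2\rho-4\delta$.

If $q$ respects an order with 2 before 1, then $q(X_2^*\ne x_1\mid x)$ averages to $1/2$ over $x_1$. This event is impossible under $Q$, so such kernels have total weight at most $2\delta$. They contribute at most $4\delta$ to $\int\Delta\,d\nu$.

For any other ordered kernel, $X_1^*$ has the same distribution under $x^+$ and $x^-$. Put $p^\pm=q(X_3^*=1\mid x^\pm)$ and $s=\min(p^++p^-,\,2-p^+-p^-)\le1$. Replacing $X_3^*$ by a suitable constant shows that $|\Delta(q)|\le2s$. Two independent individuals given $x^+$ and $x^-$ disagree on $X_3^*$ with probability
\[
D(q)=p^++p^--2p^+p^-\ge s-s^2/2\ge s/2 .
\]
So $|\Delta(q)|\le4D(q)$. Disagreement is impossible under $Q$, whence $\int D\,d\nu\le\delta$. Altogether $2\rho\le12\delta$, and so $\delta\ge1/(9\sqrt N)$.
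\end{proof}

\section{Ignorability}
\label{sec:ign}

For one treatment and one response, ignorability makes the response independent of the intended treatment, given the applied treatment \cite[\S7.1]{dawid}. The following symmetry extends this idea without saying which variable is the response.

\begin{cond}[Ignorability]
\label{cond:ign}
If $x_i=x_j$, then for each $v$ the distribution $Q(\cdot\mid x)$ is unchanged on interchanging the two entries $y_{iv}$ and $y_{jv}$.
\end{cond}

Call $q$ a \emph{DAG kernel} if, for some DAG on $V$,
\begin{equation}
\label{eq:dag}
q(y\mid x)=\prod_vk_v(y_v\mid x_{\pa(v)}).
\end{equation}
For any kernel $q$, let $q^\times(\cdot\mid x)$ be the product of the $d$ univariate margins of $q(\cdot\mid x)$. If $q$ is ordered, then $q^\times$ is a DAG kernel.

\begin{lemma}
\label{lem:prod}
Under Condition~\ref{cond:ign}, $\E\|\qh-\qh^{\,\times}\|\le C/\sqrt N$.
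\end{lemma}

\begin{proof}
Condition~\ref{cond:ign} survives averaging over relabellings. Condition on $X$, and on the univariate margins of $\qh$. Within the treatment class $a$, the $d$ columns are then in independent uniformly random orders. Fix $y\in\X$, and let $p_v$ be the frequency of $y_v$ in column $v$ of that class. A given row equals $y$ with probability $\prod_vp_v=\qh^{\,\times}(y\mid a)$. Two given rows both do so with probability
\[
\prod_vp_v\frac{K_ap_v-1}{K_a-1}\le\prod_vp_v^2 .
\]
So, for $K_a\ge1$, $\qh(y\mid a)$ has conditional mean $\qh^{\,\times}(y\mid a)$ and variance at most $1/K_a\le2/(K_a+1)$. For $K_a=0$ the two kernels agree at $a$. Finally, $\E\{1/(K_a+1)\}\le1/(Nu_*)$.
\end{proof}

\begin{theorem}
\label{thm:dag}
Under Conditions~\ref{cond:short} and \ref{cond:ign}, the bound \eqref{eq:main} holds for a distribution $\nu$ on the DAG kernels.
\end{theorem}

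\begin{proof}
With $\qt$ as in \eqref{eq:near}, we have $\|\qh-\qt^{\,\times}\|\le\|\qh-\qh^{\,\times}\|+d\|\qh-\qt\|$. Take $\nu$ to be the distribution of $\qt^{\,\times}$, and use Lemmas~\ref{lem:urn} and \ref{lem:prod}.
\end{proof}

\subsection{Graphical representation}
A DAG kernel determines a unique minimal graph: the parents of $v$ are the variables on which $k_v$ actually depends. Introduce regime indicators $F_v$, with $X_v=X_v^*$ if $F_v$ is idle and $X_v=F_v$ otherwise. By distributional consistency, the ITT values have the distribution \eqref{eq:dag}, with $x$ determined in this way. That is the factorisation over the ITT DAG of \cite[Theorem~1]{dawid}, with every variable a target for intervention. Summing out the ITT values of the variables that have been set gives
\[
p(x\mid F)=\prod_{v:\,F_v\text{ idle}}k_v(x_v\mid x_{\pa(v)})\prod_{v:\,F_v\text{ not idle}}1\{x_v=F_v\},
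\]
the defining formula of a causal Bayesian network \cite{pearl}. So acyclicity, the observational Markov property and modularity all hold conditionally on $q$, though none was assumed.

\section{Exchangeability}
\label{sec:inf}

An \emph{infinite exchangeable assessment} is a sequence $(Q_N)$ of exchangeable assessments such that $Q_N$ is the margin of $Q_{N+1}$, whatever treatment the last individual receives. This combines SUTDA with pre-treatment exchangeability, which we require under every static regime and not only under uniform treatment.

Now $Q_N^{(n)}=Q_n$. By Lemma~\ref{lem:urn}, any weak limit $\nu$ of the distributions of $\qh$, as $N\to\infty$, satisfies
\begin{equation}
\label{eq:mix}
Q_n=\int q^n\,\nu(dq)\qquad(n\ge1).
\end{equation}
These equations fix all the moments of $\nu$. So $\nu$ is unique, and $\qh$ converges in distribution to $\nu$. This much is known \cite{bl}. The next theorem says where $\nu$ is concentrated.

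\begin{theorem}
\label{thm:inf}
For an infinite exchangeable assessment, the following are equivalent.
\begin{enumerate}
\item\label{it:a} $Q_{2d}$ satisfies Condition~\ref{cond:short}.
\item\label{it:b} $\nu$ is concentrated on the ordered kernels.
\item\label{it:c} Every $Q_N$ is consistent under every regime.
\item\label{it:d} The maximum of $Z(g)$ over regimes for $N$ individuals is $e^{o(N)}$.
\end{enumerate}
Further, every $Q_N$ satisfies Conditions~\ref{cond:short} and \ref{cond:ign} if and only if $\nu$ is concentrated on the DAG kernels.
\end{theorem}

\begin{proof}
We saw in \S\ref{sec:dt} that \ref{it:b} implies \ref{it:c}, and \ref{it:c} plainly implies \ref{it:a} and \ref{it:d}.

For a regime $g$ on $d$ individuals, write $Z_q(g)$ for the sum \eqref{eq:Z} computed from $q^d$. There are finitely many such regimes. If $q$ is not ordered, Lemma~\ref{lem:order} supplies a loop $e_1,\dots,e_r$ with $r\le d$ and $\prod_jc_{e_j}(q)\ne0$. Then $q^d$ violates the conclusion of Lemma~\ref{lem:vanish}, so $Z_q(g)\ne1$ for some $g$.

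Assume \ref{it:a}. Apply $g$ to one block of $d$ individuals, and apply either a static regime or $g$ again to a second block. By Lemma~\ref{lem:span}, $\int Z_q(g)\,\nu(dq)=\int Z_q(g)^2\,\nu(dq)=1$. So almost surely $Z_q(g)=1$ for all $g$, giving \ref{it:b}.

Assume that \ref{it:b} fails. The average of $Z_q(g)$ over all $g$ is $1$, since for fixed $y$ the table $g(y)$ is then uniformly distributed. So a kernel that is not ordered has $Z_q(g)>1$ for some $g$. Hence there are $g$ and $\gamma>1$ with $\nu\{q:Z_q(g)\ge\gamma\}>0$. Apply $g$ to $\lfloor N/d\rfloor$ disjoint blocks, and a static regime to anyone left over. The sum \eqref{eq:Z} becomes $\int Z_q(g)^{\lfloor N/d\rfloor}\nu(dq)$, which grows exponentially. So \ref{it:d} fails.

Finally, under Condition~\ref{cond:ign}, Lemma~\ref{lem:prod} gives $q=q^\times$ almost surely. An ordered kernel with this property is a DAG kernel. The converse is immediate from \eqref{eq:dag} and \eqref{eq:mix}.
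\end{proof}

\begin{rem}
By \ref{it:d}, the conclusion does not depend on distributional consistency being exact. It is enough that each regime $g$ have a distribution $P_g$ with $P_g(y)\ge e^{-o(N)}Q_N(y\mid g(y))$, uniformly in $g$ and $y$.
\end{rem}

\section{Exchanging treatments}
\label{sec:clock}

A shortage rule combines information from several individuals. We now ask what follows if treatments can only be moved around. Under an \emph{exchange rule} for $v$, each individual receives either a fixed value or the value intended for a designated donor. No two individuals have the same donor, and an individual who is his or her own donor is idle. An \emph{exchange regime} is made up of such rules.

\begin{defn}
A \emph{clock} for $q$ consists, for each $v$, of a basis $f_{v0}=1,f_{v1},f_{v2},\dots$ of the real functions on $\X_v$, and times $t_{v0}=0$ and $t_{vk}>0$ for $k\ge1$, with the following property. Give the product $f_\alpha=\prod_vf_{v\alpha_v}$ the time $t(\alpha)=\sum_vt_{v\alpha_v}$. Then, for every non-constant $f_\alpha$, the function
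\[
x\mapsto\E_q\{f_\alpha(X^*)\mid x\}
\]
is a linear combination of products $f_\beta$ with $t(\beta)<t(\alpha)$.
\end{defn}

\begin{theorem}
\label{thm:clock}
An infinite exchangeable assessment is consistent under every exchange regime if and only if $\nu$-almost every kernel has a clock. If all the variables are binary and every $Q_N$ satisfies Condition~\ref{cond:ign}, this holds if and only if $\nu$ is concentrated on the DAG kernels.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{sec:app}.
\end{proof}

Every ordered kernel has a clock: give time $2^l$ to all non-constant basis functions of the $l$th variable. The converse can fail in two ways, which shows that neither restriction in the last sentence of the theorem can be dropped.

\begin{ex}
Take a binary causal chain $A\to B\to C$, with both effects present, and regard $(A,C)$ as a single variable. It affects $B$ and is affected by $B$, so the two-variable kernel is not ordered. But an exchange of $(A,C)$ is an exchange of $A$ together with an exchange of $C$. The kernel is therefore consistent under all exchange regimes. Its clock assigns different times to the two parts of the composite variable.
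\end{ex}

\begin{ex}
With three variables taking values $\pm1$, let
\[
q(y\mid x)=\tfrac18\bigl\{1+\tfrac13(x_1y_2y_3+x_2y_1y_3+x_3y_1y_2)\bigr\}.
\]
Each treatment alters only the association between the other two variables, a phenomenon known as jamming \cite{gpr}. Giving each coordinate function time $1$ defines a clock. But every treatment has an effect, so none can come last in an order.
\end{ex}

\section{Comparison with other approaches}
\label{sec:comp}

\subsection{Graphs and structural equations}
In \cite{dawid} and \cite{rr23} the order is given, and consistency is combined with conditional independence assumptions that refer to it. Richardson and Robins regard distributional consistency as little more than part of the meaning of an ideal intervention. Our results show that, once extended to shortages, it has enough content to produce the order.

For structural equations, Halpern \cite{halpern} distinguishes recursive models from those that merely have a unique solution under each intervention. He characterises the former by an axiom that explicitly forbids cycles of influence. Condition~\ref{cond:short} does not mention influence, and assumes no equations or potential outcomes.

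\subsection{Processes without a causal order}
Witsenhausen \cite{wits} showed that a system of decision-makers can be solvable under all policies without being causal. In physics, an assessment consistent under every regime is a classical process \cite{ocb,bw}, our allocators being its parties. Such processes need not be mixtures of ordered ones.

Jia and Sakharwade \cite{jia} determined when the tensor product of two processes remains a process if each party may act on both factors; see also \cite{guerin}. The obstruction is a loop assembled from different factors. This is the idea behind Example~\ref{ex:wits}, and behind the treatment of a single product $q^d$ in Theorem~\ref{thm:inf}. Theorem~\ref{thm:main} assumes no product or mixture structure, uses only shortage rules, and gives the optimal rate in $N$.

\subsection{Other de Finetti theorems}
Theorems for exchangeable non-signalling systems \cite{bl,ct} give \eqref{eq:mix} and its finite version, with no restriction on the kernels. Costa, Barrett and Shrapnel \cite{cbs} prove a de Finetti theorem for repeated quantum processes. There each trial has its own parties, and the components of the mixture may lack a causal order. The causal de Finetti theorem of Guo, T\'oth, Sch\"olkopf and Husz\'ar \cite{guo} starts from conditional independences indexed by a given DAG, and concludes that the mechanisms have independent priors. In Theorem~\ref{thm:inf} the DAG is part of the conclusion, and the prior over graphs and mechanisms is arbitrary.

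\section{Discussion}
\label{sec:disc}

To draw a single DAG for a population is to make a judgment, and Theorem~\ref{thm:inf} identifies it. For an infinite exchangeable population and finite-valued variables, a common causal order is equivalent to distributional consistency under shortages. The absence of confounding is a separate symmetry. Theorem~\ref{thm:main} shows that the first judgment keeps its force in a large finite population, with arbitrary heterogeneity and interference, provided we look at a random sample against a randomised background.

Condition~\ref{cond:short} can be false. It fails if the first treatment guides the choice of the second for some patients, while the second guides the first for others, since competition for scarce doses can then lead to deadlock. Our results say what is being assumed when such possibilities are excluded. They do not remove the need to argue for ignorability in each application.

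Several questions remain. We have not tried to control the constant in \eqref{eq:main}, and our proof makes it grow rapidly with $d$. We have no finite-population version of Theorem~\ref{thm:clock}. Nor have we treated continuous treatments. When each variable is a whole trajectory, it would be of particular interest to know whether consistency under exchanges produces a continuous time scale.

\appendix
\section{Proof of Theorem~\ref{thm:clock}}
\label{sec:app}

For a regime $g$ on any number $N$ of individuals, write $Z_q(g)$ for \eqref{eq:Z} computed from $q^N$. Two copies of an exchange regime, on disjoint blocks, form an exchange regime. So consistency of $(Q_N)$ gives $\int Z_q(g)\,d\nu=\int Z_q(g)^2\,d\nu=1$. There are countably many exchange regimes. The first assertion therefore reduces to the following claim:
\begin{quote}
A kernel $q$ has a clock if and only if $Z_q(g)=1$ for every exchange regime $g$.
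\end{quote}
Let $E_v$ be the space of real functions on $\X_v$. Define $T$ on $\bigotimes_vE_v$ by $(Tf)(x)=\sum_yq(y\mid x)f(y)$.

\paragraph{A clock implies consistency.}
Let $R_gh=h\circ g$, acting on functions of tables. Then $Z_q(g)=\mathrm{tr}(R_gT^{\otimes N})$. Use the basis of products of the $f_{vk}$, with one factor for each entry of the table, and add their times. The operator $T^{\otimes N}$ fixes the constant $1$, and maps any other basis element into the span of those with strictly smaller time. The operator $R_g$ moves factors within columns, or replaces them by constants. Since donors are distinct, it maps a basis element to a multiple of one with no greater time. So $R_gT^{\otimes N}$ is triangular, with diagonal $(1,0,\dots,0)$, and its trace is $1$.

\paragraph{Consistency implies a clock.}
Let $\Gamma=\prod_v\mathrm{GL}(E_v\otimes\mathbb C)$ act by conjugation on tuples of operators, each operator acting on the complexification of one $E_v$ or of $\bigotimes_vE_v$. Closed sets and closures refer to the Zariski topology. We use three standard facts.
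\begin{enumerate}
\item\label{it:f1} The invariant polynomials are spanned by complete contractions of copies of the operators, each upper index for $E_v$ being paired with a lower index for the same $E_v$. This is the first fundamental theorem for the general linear group \cite{weyl}, applied to each factor.
\item\label{it:f2} Disjoint closed $\Gamma$-stable sets are separated by an invariant polynomial \cite[Chapter~1, \S2]{git}.
\item\label{it:f3} Let $w$ be a real point whose orbit closure meets a closed $\Gamma$-stable set $S$ defined over $\R$. Then there is a one-parameter subgroup $\lambda:\mathbb C^\times\to\Gamma$, defined over $\R$, for which $\lim_{s\to0}\lambda(s)\cdot w$ exists and lies in $S$. This is the rational form of the Hilbert--Mumford criterion \cite{kempf}.
\end{enumerate}
For $a\in\X_v$, define $L_{va}$ on $E_v$ by $L_{va}f=f(a)1$. Put $w=(T,(L_{va})_{v,a})$. Let $S$ consist of the tuples in which each $L_{va}$ is replaced by an operator $P_v$ not depending on $a$, and $T$ by $\bigotimes_vP_v$, where $P_v^2=P_v$ and $\mathrm{tr}\,P_v=1$. This set is closed, $\Gamma$-stable and defined over $\R$. It contains the point $w_0$ with $P_v=L_{v0}$.

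Consider a complete contraction at $w$, involving $N$ copies of $T$. We have $L_{va}L_{vb}=L_{vb}$ and $\mathrm{tr}\,L_{va}=1$, so any closed chain of $L$'s contributes a factor $1$. Each index $x_{iv}$ of a copy of $T$ is joined to some index $y_{jv}$, either directly or through a chain of $L$'s. The first case imposes $x_{iv}=y_{jv}$, and the second sets $x_{iv}$ to a constant. The contraction is thus $Z_q(g)$ for an exchange regime $g$, and equals $1$. At $w_0$ it equals $1$ for the same reason, since $\bigotimes_vL_{v0}$ is the operator of the ordered kernel with $X^*\equiv0$.

By \ref{it:f1}, all invariants agree at $w$ and $w_0$. By \ref{it:f2}, the orbit closure of $w$ meets $S$. Take $\lambda$ as in \ref{it:f3}. It splits each real space as $E_v=\bigoplus_{k\in\mathbb Z}E_v^k$, where $\lambda(s)$ acts on $E_v^k$ by $s^{-k}$. Call $k$ the degree, and add degrees in tensor products. Conjugation multiplies the block of an operator from degree $k$ to degree $l$ by $s^{k-l}$. Since the limit exists, neither $T$ nor any $L_{va}$ raises degree. Since the limit lies in $S$, their degree-preserving parts are $\bigotimes_vP_v$ and $P_v$ respectively.

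Adding a constant to all degrees in $E_v$ does not affect conjugation. So we may suppose that the highest non-zero component of the function $1$ has degree $0$. Let $f\in E_v^k$. If $k<0$, then $L_{va}$ would raise the degree of $f$ unless $f(a)=0$. This holds for all $a$, so $f=0$. Hence there are no negative degrees, and $1\in E_v^0$. If $k=0$, then $P_vf=f(a)1$ for every $a$, so $f$ is constant. If $k>0$, then $P_vf=0$.

Thus $E_v^0$ consists of the constants, and $\bigotimes_vP_v$ annihilates every homogeneous function of positive total degree. So $T$ strictly lowers the degree of every such function. Homogeneous bases, with their degrees as times, form a clock. This proves the claim.

\paragraph{Binary variables.}
Each $v$ now has a single non-constant basis function $f_{v1}$, whose expectation determines the distribution of $X_v^*$. Under a clock, this distribution depends only on the variables $v'$ with $t_{v'1}<t_{v1}$. By Lemma~\ref{lem:prod}, Condition~\ref{cond:ign} gives $q=q^\times$ almost surely, so $q$ is almost surely a DAG kernel. Conversely, DAG kernels are ordered, and so are consistent under every regime. \qed

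\begin{thebibliography}{99}
\small
\bibitem{bl} Barrett, J. and Leifer, M. (2009). The de Finetti theorem for test spaces. \emph{New Journal of Physics} \textbf{11}, 033024.
\bibitem{bw} Baumeler, \"A. and Wolf, S. (2016). The space of logically consistent classical processes without causal order. \emph{New Journal of Physics} \textbf{18}, 013036.
\bibitem{ct} Christandl, M. and Toner, B. (2009). Finite de Finetti theorem for conditional probability distributions describing physical theories. \emph{Journal of Mathematical Physics} \textbf{50}, 042104.
\bibitem{cbs} Costa, F., Barrett, J. and Shrapnel, S. (2025). A de Finetti theorem for quantum causal structures. \emph{Quantum} \textbf{9}.
\bibitem{dawid} Dawid, A. P. (2021). Decision-theoretic foundations for statistical causality. \emph{Journal of Causal Inference} \textbf{9}, 39--77. Section numbers refer to arXiv:2004.12493.
\bibitem{definetti} de Finetti, B. (1937). La pr\'evision: ses lois logiques, ses sources subjectives. \emph{Annales de l'Institut Henri Poincar\'e} \textbf{7}, 1--68.
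\bibitem{df} Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. \emph{Annals of Probability} \textbf{8}, 745--764.
\bibitem{gpr} Grunhaus, J., Popescu, S. and Rohrlich, D. (1996). Jamming nonlocal quantum correlations. \emph{Physical Review A} \textbf{53}, 3781--3784.
\bibitem{guerin} Gu\'erin, P. A., Krumm, M., Budroni, C. and Brukner, \v{C}. (2019). Composition rules for quantum processes: a no-go theorem. \emph{New Journal of Physics} \textbf{21}, 012001.
\bibitem{guo} Guo, S., T\'oth, V., Sch\"olkopf, B. and Husz\'ar, F. (2023). Causal de Finetti: on the identification of invariant causal structure in exchangeable data. \emph{Advances in Neural Information Processing Systems} \textbf{36}.
\bibitem{halpern} Halpern, J. Y. (2000). Axiomatizing causal reasoning. \emph{Journal of Artificial Intelligence Research} \textbf{12}, 317--337.
\bibitem{jia} Jia, D. and Sakharwade, N. (2018). Tensor products of process matrices with indefinite causal structure. \emph{Physical Review A} \textbf{97}, 032110.
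\bibitem{kempf} Kempf, G. R. (1978). Instability in invariant theory. \emph{Annals of Mathematics} \textbf{108}, 299--316.
\bibitem{git} Mumford, D., Fogarty, J. and Kirwan, F. (1994). \emph{Geometric Invariant Theory}, third edition. Springer.
\bibitem{ocb} Oreshkov, O., Costa, F. and Brukner, \v{C}. (2012). Quantum correlations with no causal order. \emph{Nature Communications} \textbf{3}, 1092.
\bibitem{og} Oreshkov, O. and Giarmatzi, C. (2016). Causal and causally separable processes. \emph{New Journal of Physics} \textbf{18}, 093020.
\bibitem{pearl} Pearl, J. (2009). \emph{Causality}, second edition. Cambridge University Press.
\bibitem{rr23} Richardson, T. S. and Robins, J. M. (2023). Potential outcome and decision theoretic foundations for statistical causality. \emph{Journal of Causal Inference} \textbf{11}. arXiv:2302.03899.
\bibitem{sah} S\"avje, F., Aronow, P. M. and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. \emph{Annals of Statistics} \textbf{49}, 673--701.
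\bibitem{weyl} Weyl, H. (1939). \emph{The Classical Groups}. Princeton University Press.
\bibitem{wits} Witsenhausen, H. S. (1971). On information structures, feedback and causality. \emph{SIAM Journal on Control} \textbf{9}, 149--160.
\end{thebibliography}

\end{document}
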